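# Online Learning with Stopped Walks: Application to Submodular Maximization under Hard Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *stopped walks*, a way of sampling a set whose expected reward has an exact formula involving only sets that fit a given budget. We apply them to adversarial online maximization of monotone submodular rewards under a knapsack constraint. Since the work of Streeter and Golovin (2008), the optimal ratio $1-1/e$ has been attainable in this problem if the budget needs to hold only in expectation. We attain it in polynomial time without ever exceeding the budget, both with full information and with bandit feedback.

With $n$ items, $T$ rounds and a bound $k\ge 6$ on the size of feasible sets, our regret against the larger ratio $1-(1-1/k)^k$ is $O(\sqrt{kT\log n})$ with full information and $\tilde O(n^{4/3}k^{2/3}T^{2/3})$ with bandit feedback. Against $1-1/e$ itself, it can be made independent of $T$ in both models. The method also comes arbitrarily close to $1-1/e$ for any fixed number of budgets, and for any number of budgets when items are small.

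## 1 Introduction

*Online submodular maximization* models repeated selection with diminishing returns. In every round, a learner picks a set of items, such as advertisements, sensors or solvers, and earns the value of that set under a monotone submodular function chosen by an adversary. Afterwards it sees either the whole function (*full information*) or only its own reward (*bandit feedback*). The offline problem is NP-hard, so the learner is judged by its *$\alpha$-regret*: its shortfall relative to $\alpha$ times the total reward of the best fixed set.

Items often have different costs, and each round has a budget. The offline version of this problem is well understood. Building on Wolsey (1982) and Khuller, Moss and Naor (1999), Sviridenko (2004) obtained the ratio $1-1/e$ by guessing three items and completing the set greedily. Two guesses are now known to suffice (Kulik, Schwartz and Shachnai 2021; Feldman, Nutov and Shoham 2023), and the ratio is optimal (Feige 1998). One can get arbitrarily close to it with a fixed number of budgets (Kulik, Shachnai and Tamir 2013), or with many budgets and small items (Azar and Gamzu 2012).

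Streeter and Golovin (2008) introduced the online version. Their $(1-1/e)$-regret grows as $\sqrt T$ with full information and as $T^{2/3}$ with bandit feedback. When costs differ, however, their algorithm meets the budget only *in expectation*, so the set it plays may be unaffordable. This is a real restriction when the budget is a deadline, a memory limit or the space on a page.

Later work obtained feasible play for other constraints. With full information, the ratio $1-1/e$ is attainable over any matroid (Golovin, Krause and Streeter 2014; Harvey, Liaw and Soma 2020). Bandit feedback is harder, because the sets used for exploration must be feasible too. M. Zhang et al. (2019) avoid this difficulty by letting the learner observe infeasible sets, and Wan et al. (2023) overcome it for partition matroids.

For hard budgets, Nie et al. (2023) treat *stochastic* rewards by running an offline algorithm on estimated values and then committing to its output. Their bounds grow as $T^{2/3}$, up to logarithms, and depend on the ratio of the budget to the smallest cost. Committing to one set does not work against an adversary. To our knowledge, the following question has remained open: can an efficient learner have sublinear $(1-1/e)$-regret against an adversary while respecting the budget in every round?

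**Our contribution.** We answer this question positively in both feedback models. Let $k\ge6$ bound the size of feasible sets, and let $\rho_k=1-(1-1/k)^k$. For one hard budget we prove the following bounds.

| Feedback | $\rho_k$-regret | $(1-1/e)$-regret |
|---|---|---|
| Full information | $6\sqrt{kT\ln n}$ | $O(k^2\ln n)$ |
| Bandit | $11(k^2n^4\ln n)^{1/3}T^{2/3}$ | $O(k^4n^4\ln n)$ |

The two columns use different values of one parameter. The last column is free of $T$ because $\rho_k$ exceeds $1-1/e$ by $\Omega(1/k)$ and our guarantee is multiplicative. The bounds depend on the costs only through $k$. They allow noisy bandit observations, so they also cover stochastic rewards. We further obtain online counterparts of both offline results for several budgets.

The new ingredient is the stopped walk and its identity (Theorem 1). The other ingredients have precedents:

- Averaging marginal gains with exponential weights is the idea behind the non-oblivious potentials of Filmus and Ward (2014) and Q. Zhang et al. (2022).
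- Writing an approximation guarantee as a linear inequality and passing it to an online linear learner is an established pattern. See Pedramfar and Aggarwal (2024) and, for combinatorial bandits with feasible actions, the preprint arXiv:2612.26992.
- Our use of first-order bounds for mirror ascent follows Harvey, Liaw and Soma (2020).
- Our guessing step is the offline one, applied to the sum of the rewards.

## 2 Online Submodular Maximization with Hard Budgets

Let $V$ be a set of $n\ge2$ items. We write $S+a$ for $S\cup\{a\}$ and $f(a\mid S)$ for $f(S+a)-f(S)$. The indicator vector of $S$ is $\mathbf 1_S$. A function $f$ is *monotone submodular* if $f(a\mid S)\ge f(a\mid S')\ge0$ whenever $S\subseteq S'$. Every such function satisfies

$$
f(O)\le f(S)+\sum_{a\in O}f(a\mid S)\qquad\text{for all } O,S. \tag{1}
$$

There are $d$ budgets $B_1,\dots,B_d$. Item $a$ uses $c_i(a)\ge0$ of budget $i$, and $c_i(S)=\sum_{a\in S}c_i(a)$. A set $S$ is *feasible* if $c_i(S)\le B_i$ for all $i$. Free items can be added to every set, so we assume that each item has a positive cost in some budget. When $d=1$ we omit the index $i$.

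Throughout, $k\ge6$ is a known integer such that feasible sets have at most $k$ items. One can always take $k=\max\{6,n\}$. For $d=1$, the smallest valid $k$ is found by sorting the costs.

**Problem 1 (Online Submodular Maximization with Hard Budgets, OSM-HB).** The learner knows the costs and budgets. In round $t$, an adversary who has seen the previous rounds chooses a monotone submodular $f_t:2^V\to[0,1]$. Without seeing $f_t$, the learner plays a set $S_t$, which must be feasible with probability one.

- With *full information*, the learner may then query $f_t$ at any sets.
- With *bandit feedback*, it observes only a number $x_t\in[0,1]$ whose conditional mean is $f_t(S_t)$.

The goal is to minimize

$$
\mathrm{Reg}^{\alpha}(T)=\alpha\max_{O\text{ feasible}}\mathbb E\sum_{t=1}^Tf_t(O)-\mathbb E\sum_{t=1}^Tf_t(S_t).
$$

If the functions are fixed in advance, the benchmark is the best feasible set in hindsight.

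A solution must overcome three obstacles. Randomization is necessary against an adversary, but it makes the cost fluctuate. The marginal gains that guide learning must be measurable on feasible sets. Finally, a few expensive items may carry most of the value. Section 3 deals with all three offline, and Section 4 turns the resulting sampler into a learner.

## 3 Sampling Oracle

The oracle adds items one at a time and tracks a level that rises as the budget is spent.

**Definition 1.** A *gauge* on $N\subseteq V$ is a nondecreasing function $W:2^N\to(0,1]$ with $w:=W(\emptyset)<1$. A set $S\subseteq N$ is *open* if $W(S)<1$. A vector $y\in\mathbb R_+^N$ is *admissible* if every open $S$ satisfies

$$
\kappa(S):=\sum_{a\in N\setminus S}y_a\Big(1-\frac{W(S)}{W(S+a)}\Big)\le1 .
$$

> **Algorithm 1: WALK**
>
> **Data:** a gauge $W$ on $N$ and an admissible vector $y$.
> **Result:** a *final set* $Z$ and a *probe set* $R$.
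>
> 1. Set $Q_0=\emptyset$, $\ell_0=w$ and $i=0$.
> 2. While $\ell_i<1$, make one of the following moves with probability proportional to its rate, and then increase $i$.
>    - *Add* $a\in N\setminus Q_i$, at rate $y_a/W(Q_i+a)$. Set $Q_{i+1}=Q_i+a$ and $\ell_{i+1}=W(Q_{i+1})$.
>    - *Stop*, at rate $(1-\kappa(Q_i))/(1-W(Q_i))$. Set $Q_{i+1}=Q_i$ and $\ell_{i+1}=1$.
> 3. Let $Z$ be the last set.
> 4. Draw $U$ uniformly from $[w,1)$. Let $R=Q_i$ for the index $i$ with $\ell_i\le U<\ell_{i+1}$.

The total rate is positive: either $\kappa(Q_i)<1$, or some item outside $Q_i$ has $y_a>0$. The walk ends within $|N|+1$ moves. The probe set is always open, and the final set is an open set plus at most one item. The rates are chosen to give the following identity (proved in Appendix B.1).

**Theorem 1.** *For every function $g:2^N\to\mathbb R$, the output of WALK satisfies*

$$
\mathbb E\,g(Z)=w\,g(\emptyset)+(1-w)\,\mathbb E\Big[g(R)+\sum_{a\in N}y_a\,g(a\mid R)\Big]. \tag{2}
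$$

If $g$ is monotone submodular and we replace $y$ by $\mathbf 1_O$ inside the bracket, then by (1) the bracket is at least $g(O)$. The shortfall of the walk is therefore bounded by a linear function of $\mathbf 1_O-y$, whose coefficients are marginal gains at open sets.

To handle expensive items, we run several walks, each on top of a guessed base set.

**Definition 2.** A *module* $(G,N,W,Y)$ consists of a base set $G\subseteq V$, a set $N\subseteq V\setminus G$, a gauge $W$ on $N$ and a compact convex set $Y\subseteq\mathbb R_+^N$, such that:

1. $G\cup S$ and $G\cup(S+a)$ are feasible for every open $S$ and every $a\in N$;
2. every $y\in Y$ is admissible and has $\|y\|_1\le k$, and $\frac1n\mathbf 1_N\in Y$.

A family of modules is *$\rho$-complete* if, for every nonnegative monotone submodular $F$ and every feasible $O$, it contains a module with a set $O'\subseteq N$ satisfying $\mathbf 1_{O'}\in Y$ and

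$$
wF(G)+(1-w)F(G\cup O')\ge\rho F(O). \tag{3}
$$

For one budget, put $w=(1-1/k)^k$. Consider each pair of items $G$ and each item $r\notin G$ for which $b:=B-c(G)-c(r)$ is positive. We form a module with base $G$ by setting

$$
\begin{aligned}
N&=\{a\notin G: c(a)\le c(r)\},\qquad W(S)=\min\{1,\;w^{\,1-c(S)/b}\},\\
Y&=\Big\{y\in\mathbb R_+^N:\ \sum_{a\in N} y_a\big(1-w^{c(a)/b}\big)\le1,\ \ \|y\|_1\le k\Big\}.
\end{aligned} \tag{4}
$$

The amount $c(r)$ is held in reserve for the last item of the walk. For every feasible $G$ with $|G|\le2$, we also include a *constant module* with base $G$, $N=\emptyset$ and $W(\emptyset)=w$.

**Theorem 2.** *For $d=1$, this is a $\rho_k$-complete family of at most $n^3$ modules.*

**Theorem 3.** *Let $d\ge1$, $\zeta\in(0,1/4]$ and $\delta=\zeta^2/(1+\ln d)$. There is an explicit $(1-1/e-2\zeta)$-complete family of at most $(n+1)^{2\lceil d/\delta\rceil}$ modules. If $c_i(a)\le\delta B_i$ for all $i$ and $a$, one module suffices.*

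The proofs are in Appendices B.2 and B.3.

## 4 Online Learning Algorithm for OSM-HB

Fix modules $(G_j,N_j,W_j,Y_j)$ for $j=1,\dots,M$. The learner maintains a distribution $p_t$ over them and a vector $y_t^j\in Y_j$ for each. In round $t$, let $(Z_t^j,R_t^j)$ denote a fresh output of WALK$(W_j,y_t^j)$. To *exploit* means to draw $J\sim p_t$, independently of the walks, and play $G_J\cup Z_t^J$.

The updates use an estimate $\hat A_t^j$ of the reward of module $j$ and an estimate $\hat v_t^j\in\mathbb R^{N_j}$ of its marginal gains. Given a parameter $\varepsilon\in(0,1]$, put $\theta=\varepsilon/3$ and $K=(2n+1)M$.

**Full information.** The learner always exploits. It then sets

$$
\hat A_t^j=f_t(G_j\cup Z_t^j),\qquad \hat v_{t,a}^j=f_t(a\mid G_j\cup R_t^j)
$$

for all $j$ and all $a\in N_j$.

**Bandit feedback.** The learner exploits with probability $1-\theta$. Otherwise it runs one of the following $K$ experiments, chosen uniformly, where $j\le M$ and $a\in V$.

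| Experiment | Set played | Estimate |
|---|---|---|
| $(j,0)$ | $G_j\cup Z_t^j$ | $\hat A_t^j=Kx_t/\theta$ |
| $(j,a,+)$ | $G_j\cup (R_t^j+a)$ | $\hat v_{t,a}^j=Kx_t/\theta$ |
| $(j,a,-)$ | $G_j\cup R_t^j$ | $\hat v_{t,a}^j=-Kx_t/\theta$ |

If $a\notin N_j$, the learner plays $G_j$ instead and records nothing. All estimates not set in a round are zero.

For the updates, write $\mathrm{KL}(u\|y)=\sum_a\big(u_a\ln(u_a/y_a)-u_a+y_a\big)$.

> **Algorithm 2: Stopped-Walk Learner**
>
> **Data:** $M$ modules and $\varepsilon\in(0,1]$.
> **Result:** feasible sets $S_1,S_2,\dots$
>
> Set $\sigma=1$ for full information and $\sigma=2kK/\theta$ for bandit feedback. Set $\eta=\theta/\sigma$, $p_1^j=1/M$ and $y_1^j=\frac1n\mathbf 1_{N_j}$.
>
> For $t=1,2,\dots$:
> 1. Play a set and form the estimates as described above.
> 2. Set $p_{t+1}^j\propto p_t^j\exp(\eta\hat A_t^j)$.
> 3. For each $j$, set $\tilde y_a=y_{t,a}^j\exp(\eta\hat v_{t,a}^j)$ and $y_{t+1}^j=\arg\min_{y\in Y_j}\mathrm{KL}(y\|\tilde y)$.

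By the first condition of Definition 2, every set played is feasible, including those played in experiments. A round requires at most $M$ walks and $M$ projections. With full information it also requires at most $M(n+2)$ value queries.

In our families, each projection is a convex program with $d+1$ linear constraints besides nonnegativity. The time per round is thus polynomial in $n$, $d$ and $M$. We state the bounds for exact arithmetic and exact projections. Appendix A.5 shows that approximate projections suffice.

## 5 Regret Analysis

A small example shows why the usual methods do not give the result directly. Suppose that every item costs $B$.

Including each item independently with probability $1/n$ meets the budget in expectation, but exceeds it with probability tending to $1-2/e$. Discarding the surplus items multiplies even a linear reward by about $1-1/e$. So trimming a set that is feasible in expectation can lose a further constant factor.

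One might instead learn a fractional solution by following the gradient of the *multilinear extension*, which is the expected reward under independent sampling. In the same example, the functions $|S|/n$ and $\min\{|S|,1\}/n$ agree on all feasible sets, yet their extensions have different gradients. A bandit learner that stays feasible therefore has no unbiased estimate of this gradient.

Identity (2) avoids both problems, since it describes the set actually played and involves only feasible sets.

**Theorem 4.** *Run Algorithm 2 with a $\rho$-complete family of $M$ modules, and let $\Lambda=k\ln n+1+2\ln M$. For every $T$ and every feasible $O$,*

$$
\mathbb E\sum_{t=1}^Tf_t(S_t)\ \ge\ (1-\varepsilon)\,\rho\;\mathbb E\sum_{t=1}^Tf_t(O)-C,
$$

*where $C=3\Lambda/\varepsilon$ with full information and $C=54\,knM\Lambda/\varepsilon^2$ with bandit feedback.*

*Proof sketch (full proof in Appendix A).* Apply completeness to $F=\mathbb E\sum_tf_t$. This gives one module and one set $O'$ for the whole horizon. By Theorem 1, the shortfall of that module is at most the linear regret of its vectors $y_t$ against $\mathbf 1_{O'}$. Theorem 1 also bounds the second moments of the estimates in terms of the module's own reward. Each of the two updates therefore loses a factor $1+\theta$ and an additive term independent of $T$. Exploration loses a further factor $1-\theta$. $\square$

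**Corollary 1 (one budget).** *For $d=1$, Algorithm 2 with the family of Theorem 2 runs in polynomial time per round and never exceeds the budget.*

1. *With $\varepsilon$ tuned to $T$, $\mathrm{Reg}^{\rho_k}(T)$ is at most $6\sqrt{kT\ln n}$ with full information and at most $11(k^2n^4\ln n)^{1/3}T^{2/3}$ with bandit feedback.*
2. *With $\varepsilon=1/(6k)$ and for all $T$, $\mathrm{Reg}^{1-1/e}(T)$ is at most $54k^2\ln n$ with full information and $O(k^4n^4\ln n)$ with bandit feedback.*

**Corollary 2 (several budgets).** *Use the family of Theorem 3 with $\varepsilon=\zeta$, and let $\alpha=1-1/e-3\zeta$. No budget is ever exceeded, and the following hold for all $T$.*

1. *For fixed $d$ and $\zeta$, the time per round is polynomial. The $\alpha$-regret is $O(k\ln n)$ with full information and polynomial in $n$ and $k$ with bandit feedback.*
2. *If $c_i(a)\le\zeta^2B_i/(1+\ln d)$ for all $i$ and $a$, the time per round is polynomial for arbitrary $d$ and $\zeta$. The $\alpha$-regret is $O(\zeta^{-1}k\ln n)$ with full information and $O(\zeta^{-2}nk^2\ln n)$ with bandit feedback.*

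The constant $1-1/e$ cannot be increased unless $\mathrm{NP}=\mathrm{RP}$ (Appendix B.4). It is therefore the best constant ratio for efficient online learning under one hard budget, in both feedback models. We do not know whether the dependence of our bounds on $n$ and $k$ is optimal.

## References

- *Approximation regret for combinatorial bandits via feasible linearizations.* 2026. arXiv:2612.26992.
- Azar, Y., and Gamzu, I. 2012. Efficient submodular function maximization under linear packing constraints. *ICALP*.
- Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*.
- Feldman, M., Nutov, Z., and Shoham, E. 2023. Practical budgeted submodular maximization. *Algorithmica*.
- Filmus, Y., and Ward, J. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*.
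- Golovin, D., Krause, A., and Streeter, M. 2014. Online submodular maximization under a matroid constraint with application to learning assignments. arXiv:1407.1082.
- Harvey, N., Liaw, C., and Soma, T. 2020. Improved algorithms for online submodular maximization via first-order regret bounds. *NeurIPS*.
- Khuller, S., Moss, A., and Naor, J. 1999. The budgeted maximum coverage problem. *Information Processing Letters*.
- Kulik, A., Schwartz, R., and Shachnai, H. 2021. A refined analysis of submodular greedy. *Operations Research Letters*.
- Kulik, A., Shachnai, H., and Tamir, T. 2013. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research*.
- Nie, G., Nadew, Y., Zhu, Y., Aggarwal, V., and Quinn, C. 2023. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. *ICML*.
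- Pedramfar, M., and Aggarwal, V. 2024. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. *NeurIPS*.
- Streeter, M., and Golovin, D. 2008. An online algorithm for maximizing submodular functions. *NeurIPS*.
- Sviridenko, M. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*.
- Wan, Z., Zhang, J., Chen, W., Sun, X., and Zhang, Z. 2023. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. *ICML*.
- Wolsey, L. 1982. Maximising real-valued submodular functions: primal and dual heuristics for location problems. *Mathematics of Operations Research*.
- Zhang, M., Chen, L., Hassani, H., and Karbasi, A. 2019. Online continuous submodular maximization: from full-information to bandit feedback. *NeurIPS*.
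- Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. 2022. Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*.

## Appendix A: Regret analysis of Algorithm 2

### A.1 Definitions

Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ rounds and on $f_t$. This conditioning fixes $p_t$ and every $y_t^j$. Write $w_j=W_j(\emptyset)$ and

$$
g_t^j(S)=f_t(G_j\cup S),\qquad A_t^j=\mathbb E_t\,g_t^j(Z_t^j),\qquad v_{t,a}^j=\mathbb E_t\,g_t^j(a\mid R_t^j).
$$

The function $g_t^j$ is monotone submodular on $N_j$ and takes values in $[0,1]$. In Section A.2 we fix $t$ and $j$ and omit both indices.

### A.2 Preliminaries and moment bounds

**Lemma 1.** *For every $O'\subseteq N$,*

$$
w\,g(\emptyset)+(1-w)\,g(O')\le A+(1-w)\langle\mathbf 1_{O'}-y,\,v\rangle. \tag{5}
$$

*Moreover,*

$$
(1-w)\big(\mathbb E_t\,g(R)+\langle y,v\rangle\big)\le A. \tag{6}
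$$

*Proof.* Theorem 1 gives

$$
A=w\,g(\emptyset)+(1-w)\big(\mathbb E_t\,g(R)+\langle y,v\rangle\big).
$$

Since $g(\emptyset)\ge0$, this implies (6). Taking expectations in (1) with $S=R$ gives $\mathbb E_t\,g(R)\ge g(O')-\langle\mathbf 1_{O'},v\rangle$. Substituting this into the expression for $A$ gives (5). $\square$

**Lemma 2.** *In both feedback models, $\hat A$ and all $\hat v_a$ have absolute value at most $\sigma$, and*

$$
\mathbb E_t\hat A=A,\qquad \mathbb E_t\hat v=v,\qquad \mathbb E_t\hat A^2\le\sigma A,\qquad (1-w)\,\mathbb E_t\sum_{a\in N}y_a\hat v_a^2\le\sigma A .
$$

*Proof.* With full information, the estimates are unbiased by definition and lie in $[0,1]$. Each is therefore at least its square. The last claim then follows from (6).

With bandit feedback, each experiment has probability $\theta/K$ and is chosen independently of the walks. Hence $\mathbb E_t\hat A=A$ and

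$$
\mathbb E_t\hat v_a=\mathbb E_t[g(R+a)-g(R)]=v_a.
$$

Every estimate has absolute value at most $K/\theta\le\sigma$. Since $x_t^2\le x_t$, we have $\mathbb E_t\hat A^2\le(K/\theta)A$ and

$$
\mathbb E_t\hat v_a^2\le\frac K\theta\,\mathbb E_t[g(R+a)+g(R)]=\frac K\theta\big(v_a+2\,\mathbb E_t\,g(R)\big).
$$

Multiply by $y_a$, sum over $a$, and use $v\ge0$ and $\|y\|_1\le k$. This gives

$$
\mathbb E_t\sum_ay_a\hat v_a^2\le\frac{2kK}\theta\big(\langle y,v\rangle+\mathbb E_t\,g(R)\big).
$$

The last claim again follows from (6). $\square$

### A.3 Proof of Theorem 4

The function $F=\mathbb E\sum_{t\le T}f_t$ is deterministic, nonnegative and monotone submodular. Choose a module $j$ and a set $O'\subseteq N_j$ with $\mathbf 1_{O'}\in Y_j$ that satisfy (3) for $F$ and $O$. Define

$$
A^*=\mathbb E\sum_{t\le T}A_t^j,\qquad P=\mathbb E\sum_{t\le T}\sum_{i\le M}p_t^iA_t^i .
$$

Since $\eta\sigma=\theta\le1$, Lemma 2 allows us to apply the mirror ascent bound (Lemma 3 in Section A.5) to both updates.

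*The update within module $j$.* We have $|O'|\le k$ because $\mathbf 1_{O'}\in Y_j$. Thus

$$
\mathrm{KL}(\mathbf 1_{O'}\|y_1^j)=|O'|(\ln n-1)+|N_j|/n\le k\ln n+1.
$$

Apply Lemma 3 with $u=\mathbf 1_{O'}$, multiply by $1-w_j$, and take expectations using Lemma 2. We obtain

$$
(1-w_j)\,\mathbb E\sum_{t\le T}\langle\mathbf 1_{O'}-y_t^j,\,v_t^j\rangle\le\frac{k\ln n+1}\eta+\theta A^* .
$$

Now sum (5) over $t$ and take expectations. Together with (3), this yields

$$
\rho F(O)\le w_jF(G_j)+(1-w_j)F(G_j\cup O')\le(1+\theta)A^*+\frac{k\ln n+1}\eta. \tag{7}
$$

*The update over modules.* The KL projection onto the probability simplex is normalization, so Lemma 3 also covers the update of $p_t$. Take $u$ to be the $j$-th unit vector, for which $\mathrm{KL}(u\|p_1)=\ln M$. By Lemma 2,

$$
A^*\le(1+\theta)P+\frac{\ln M}\eta. \tag{8}
$$

*Combining the bounds.* Since $1+\theta\le2$, inequalities (7) and (8) give

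$$
\rho F(O)\le(1+\theta)^2P+\Lambda/\eta.
$$

The learner exploits with probability at least $1-\theta$, and rewards are nonnegative. Its expected total reward is therefore at least $(1-\theta)P$. Also,

$$
(1-3\theta)(1+\theta)^2=1-\theta-5\theta^2-3\theta^3\le1-\theta .
$$

As $3\theta=\varepsilon\le1$, we conclude that

$$
\mathbb E\sum_{t\le T}f_t(S_t)\ge(1-\varepsilon)(1+\theta)^2P\ge(1-\varepsilon)\rho F(O)-\Lambda/\eta .
$$

With full information, $1/\eta=3/\varepsilon$. With bandit feedback, $1/\eta=18kK/\varepsilon^2\le54\,knM/\varepsilon^2$. $\square$

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Since $M\le n^3$, $k\ge6$ and $n\ge2$, we have $\Lambda\le3k\ln n$. In Theorem 4 we may therefore take $C=9k\ln n/\varepsilon$ with full information and $C=162k^2n^4\ln n/\varepsilon^2$ with bandit feedback.

The total reward of any set is at most $T$, so $\mathrm{Reg}^{\rho_k}(T)\le\varepsilon T+C$. For the first claim, choose

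$$
\varepsilon=3\sqrt{\frac{k\ln n}{T}}\qquad\text{or}\qquad\varepsilon=\Big(\frac{162k^2n^4\ln n}{T}\Big)^{1/3},
$$

respectively, and note that $2\cdot162^{1/3}<11$. If the chosen value exceeds $1$, the claimed bound exceeds $T$ and holds for any $\varepsilon$.

For the second claim, comparing power series term by term gives

$$
k\ln\Big(1-\frac1k\Big)=-1-\sum_{i\ge1}\frac{1}{(i+1)k^i}\le-1-\sum_{i\ge1}\frac1{i(2k)^i}=-1+\ln\Big(1-\frac1{2k}\Big).
$$

Hence $\rho_k\ge1-1/e+1/(2ek)$. With $\varepsilon=1/(6k)$ we get $(1-\varepsilon)\rho_k\ge\rho_k-\varepsilon\ge1-1/e$. Theorem 4 then gives $\mathrm{Reg}^{1-1/e}(T)\le C$. $\square$

*Proof of Corollary 2.* We have $(1-\zeta)(1-1/e-2\zeta)\ge\alpha$. Apply Theorem 4 with $M\le(n+1)^{2\lceil d/\delta\rceil}$ for the first claim and with $M=1$ for the second. $\square$

### A.5 Auxiliary lemma

The following bound for entropic mirror ascent is standard.

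**Lemma 3.** *Let $Y\subseteq\mathbb R_+^N$ be compact and convex, and let $y_1\in Y$ have positive coordinates. Let $y_{t+1}$ be the KL projection onto $Y$ of the vector $\tilde y$ with $\tilde y_a=y_{t,a}e^{\eta z_{t,a}}$, where $\eta z_{t,a}\le1$. Then every $u\in Y$ satisfies*

$$
\sum_{t\le T}\langle u-y_t,z_t\rangle\le\frac{\mathrm{KL}(u\|y_1)}\eta+\eta\sum_{t\le T}\sum_ay_{t,a}z_{t,a}^2 .
$$

*Proof.* The Pythagorean inequality for Bregman projections (Cesa-Bianchi and Lugosi 2006, Lemma 11.3) gives $\mathrm{KL}(u\|y_{t+1})\le\mathrm{KL}(u\|\tilde y)$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$
\begin{aligned}
\mathrm{KL}(u\|\tilde y)-\mathrm{KL}(u\|y_t)&=-\eta\langle u,z_t\rangle+\sum_ay_{t,a}(e^{\eta z_{t,a}}-1)\\
&\le\eta\langle y_t-u,z_t\rangle+\eta^2\sum_ay_{t,a}z_{t,a}^2 .
\end{aligned}
$$

Sum over $t$ and use $\mathrm{KL}\ge0$. $\square$

*Approximate projections.* Let $Y$ belong to a module. Suppose that $y^\circ\in Y$ is within $\nu/n$ of the exact projection $y^*$ in every coordinate, where $\nu\le1/2$. Then $y'=(1-\nu)y^\circ+\frac\nu n\mathbf 1_N$ lies in $Y$ and satisfies $y'\ge(1-\nu)y^*$ and $\|y'\|_1\le\|y^*\|_1+2\nu$. Hence

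$$
\mathrm{KL}(u\|y')\le\mathrm{KL}(u\|y^*)+(2k+2)\nu\qquad\text{for all }u\in Y.
$$

Using $y'$ with $\nu=1/((2k+2)t^2)$ in round $t$ adds at most $2$ to $\Lambda$.

## Appendix B: Proofs of offline results

### B.1 Proof of Theorem 1

Let $h(S)=g(S)+\sum_{a\in N}y_a\,g(a\mid S)$. The terms with $a\in S$ vanish.

Condition on the first $i$ moves, and suppose that the walk has not ended. Then $S=Q_i$ is open and $\ell_i=W(S)$. Let $\Gamma(S)$ be the total rate of the available moves. Multiplied by $\Gamma(S)$, the conditional expectation of $\ell_{i+1}g(Q_{i+1})-\ell_ig(Q_i)$ equals

$$
\begin{aligned}
&\sum_{a\in N\setminus S}\frac{y_a}{W(S+a)}\big(W(S+a)\,g(S+a)-W(S)\,g(S)\big)+\frac{1-\kappa(S)}{1-W(S)}\big(1-W(S)\big)g(S)\\
&\qquad=\sum_{a\in N\setminus S}y_a\,g(a\mid S)+\kappa(S)\,g(S)+(1-\kappa(S))\,g(S)\\
&\qquad=h(S).
\end{aligned}
$$

The same computation for the constant function $1$ shows that $\ell_{i+1}-\ell_i$ has conditional expectation $1/\Gamma(S)$. Therefore the two quantities

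$$
\ell_{i+1}g(Q_{i+1})-\ell_ig(Q_i)\qquad\text{and}\qquad(\ell_{i+1}-\ell_i)\,h(Q_i)
$$

have the same conditional expectation.

The number $\tau$ of moves is a bounded stopping time, and $\ell_0=w$, $\ell_\tau=1$. Summing over the moves gives

$$
\mathbb E\,g(Z)-w\,g(\emptyset)=\mathbb E\sum_{i<\tau}(\ell_{i+1}-\ell_i)\,h(Q_i).
$$

Given the whole walk, Step 4 selects index $i$ with probability $(\ell_{i+1}-\ell_i)/(1-w)$. The right-hand side is thus $(1-w)\,\mathbb E\,h(R)$. $\square$

### B.2 Proof of Theorem 2

We begin with a form of the partial enumeration argument. Compare Feldman, Nutov and Shoham (2023) for one budget and Kulik, Shachnai and Tamir (2013) for several.

**Lemma 4.** *Let $F$ be nonnegative and monotone submodular, let $O\subseteq V$, and let $s\ge1$ be an integer. There is $G\subseteq O$ with $|G|=\min\{2s,|O|\}$ such that, for every $D\subseteq O\setminus G$ with $|D|\le s$ and every $w\in[1/3,1]$,*

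$$
wF(G)+(1-w)F(O\setminus D)\ge(1-w)F(O).
$$

*Proof.* If $|O|\le2s$, take $G=O$. Otherwise build $G$ in $2s$ steps, each time adding the remaining item of $O$ with the largest marginal gain.

For $a\in O\setminus G$, submodularity and the greedy rule show that $F(a\mid G)$ is at most each of these $2s$ gains. The gains sum to at most $F(G)$, so $F(a\mid G)\le F(G)/(2s)$. Since $G\subseteq O\setminus D$,

$$
F(O)-F(O\setminus D)\le\sum_{a\in D}F(a\mid G)\le F(G)/2 .
$$

The claim follows because $(1-w)/2\le w$. $\square$

*Proof of Theorem 2.* The number of modules is at most $1+n+\binom n2+\binom n2(n-2)\le n^3$. Constant modules satisfy Definition 2 trivially, so consider a module of the form (4).

*Feasibility.* A set $S$ is open exactly when $c(S)<b$. For such a set and any $a\in N$,

$$
c(G\cup(S+a))<c(G)+b+c(r)=B.
$$

*Admissibility.* If $S$ is open and $a\in N\setminus S$, then $W(S)/W(S+a)\ge w^{c(a)/b}$. Every $y\in Y$ therefore satisfies $\kappa(S)\le\sum_ay_a(1-w^{c(a)/b})\le1$. Each coefficient in this sum is at most $1$, so $\frac1n\mathbf 1_N\in Y$.

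*Completeness.* Let $O$ be feasible. If $|O|\le2$, the constant module with base $O$ satisfies (3).

Otherwise, take the pair $G$ given by Lemma 4 with $s=1$. Let $r$ be a most expensive item of $O\setminus G$, and let $O'=O\setminus(G+r)$. The sequence $(1-1/k)^k$ is increasing, so $w\ge(5/6)^6>1/3$. Lemma 4 with $D=\{r\}$ gives (3) with $\rho=1-w=\rho_k$.

It remains to find a module with base $G$, $O'\subseteq N$ and $\mathbf 1_{O'}\in Y$. If $O'=\emptyset$, the constant module works. Otherwise $b=B-c(G)-c(r)\ge c(O')>0$, so the module for $(G,r)$ exists. The choice of $r$ gives $O'\subseteq N$, and $|O'|\le k$ because $O$ is feasible.

The numbers $c(a)/b$ for $a\in O'$ sum to at most $1$. Pad them with zeros to obtain $k$ numbers. The function $x\mapsto1-w^x$ is concave and increasing and vanishes at $0$, so

$$
\sum_{a\in O'}\big(1-w^{c(a)/b}\big)\le k\big(1-w^{1/k}\big)=1 .
$$

Hence $\mathbf 1_{O'}\in Y$. $\square$

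### B.3 Proof of Theorem 3

We use a soft maximum of the loads as the gauge, in the spirit of the multiplicative updates of Azar and Gamzu (2012). For a feasible base set $G$, let

$$
b_i=B_i-c_i(G),\qquad N=\{a\notin G:\ c_i(a)\le\delta b_i\text{ for all }i\}.
$$

For $a\in N$, put $\hat c_i(a)=c_i(a)/b_i$, interpreted as $0$ when $b_i=0$. With $\beta=\zeta/\delta$, define

$$
\Psi(S)=\frac1\beta\ln\sum_{i=1}^de^{\beta\hat c_i(S)},\qquad W(S)=\min\Big\{1,\ \exp\Big(\frac{\Psi(S)-1+\delta}{1+\zeta}\Big)\Big\},
$$

$$
Y=\Big\{y\in\mathbb R_+^N:\ \sum_{a\in N}y_a\hat c_i(a)\le1\text{ for all }i,\ \ \|y\|_1\le k\Big\}.
$$

*The initial level.* We have

$$
0\le\Psi(\emptyset)+\delta=\frac{\delta\ln d}{\zeta}+\delta\le\frac{\delta(1+\ln d)}\zeta=\zeta.
$$

It follows that

$$
\frac1e\le w\le\exp\Big(-\frac{1-\zeta}{1+\zeta}\Big)\le e^{-1+2\zeta}\le\frac1e+2\zeta<1. \tag{9}
$$

Since $\Psi$ is nondecreasing, $W$ is a gauge.

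*Feasibility.* If $S$ is open, then $\hat c_i(S)\le\Psi(S)<1-\delta$ for every $i$. Each $a\in N$ has $\hat c_i(a)\le\delta$, so $c_i(S+a)\le b_i$. This also holds when $b_i=0$, since all items of $N$ then have $c_i(a)=0$.

*Admissibility.* Fix an open $S$, and let $\pi$ be the probability vector with $\pi_i\propto e^{\beta\hat c_i(S)}$. For $a\in N\setminus S$ we have $0\le\beta\hat c_i(a)\le\zeta$, and hence

$$
\Psi(S+a)-\Psi(S)=\frac1\beta\ln\sum_i\pi_ie^{\beta\hat c_i(a)}\le\frac1\beta\sum_i\pi_i\big(e^{\beta\hat c_i(a)}-1\big)\le(1+\zeta)\sum_i\pi_i\hat c_i(a).
$$

Using $1-e^{-x}\le x$, we get

$$
1-\frac{W(S)}{W(S+a)}\le\frac{\Psi(S+a)-\Psi(S)}{1+\zeta}\le\sum_i\pi_i\hat c_i(a).
$$

Every $y\in Y$ thus has $\kappa(S)\le\sum_i\pi_i\sum_ay_a\hat c_i(a)\le1$. Also $\frac1n\mathbf 1_N\in Y$, because $\hat c_i(a)\le1$. So $(G,N,W,Y)$ is a module.

*Completeness.* Let $s=\lceil d/\delta\rceil$, and include one module for each feasible $G$ with $|G|\le2s$. There are at most $(n+1)^{2s}$ of them. Given $F$ and a feasible $O$, take $G$ from Lemma 4, and put $O'=O\cap N$ and $D=O\setminus(G\cup N)$.

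Since $c_i(O\setminus G)\le b_i$, at most $1/\delta$ items of $O\setminus G$ have $c_i(a)>\delta b_i$. Summing over $i$ gives $|D|\le s$. The same budget inequalities, together with $|O'|\le k$, give $\mathbf 1_{O'}\in Y$. By (9) we have $w\ge1/3$, so Lemma 4 yields

$$
wF(G)+(1-w)F(G\cup O')\ge(1-w)F(O)\ge(1-1/e-2\zeta)F(O).
$$

Finally, suppose that $c_i(a)\le\delta B_i$ for all $i$ and $a$. The module with $G=\emptyset$ then has $N=V$. It satisfies (3) with $O'=O$ for every feasible $O$, so no other module is needed. $\square$

### B.4 Optimality of the ratio

The following is the usual consequence of offline hardness.

**Theorem 5.** *Fix $\zeta,\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner for OSM-HB satisfies $\mathrm{Reg}^{1-1/e+\zeta}(T)\le\mathrm{poly}(n)\,T^{1-\gamma}$. This holds even with one budget, unit costs and full information.*

*Proof.* We may assume that $\zeta<1/e$. Feige (1998) showed that, given a set system and an integer $B$, it is NP-hard to distinguish two cases: some $B$ sets cover the universe, or every $B$ sets cover at most a $1-1/e+\zeta/2$ fraction of it.

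Take the sets as unit-cost items with budget $B$, and let every $f_t$ be the covered fraction. Run the learner for a polynomial number $T$ of rounds, large enough that its regret is at most $\zeta T/4$. Consider the set played in a uniformly random round.

In the first case, this set has expected value at least $1-1/e+3\zeta/4$. Values are at most $1$, so its value exceeds $1-1/e+\zeta/2$ with probability at least $\zeta/4$. In the second case this never happens, since every set played is feasible. Repeating the experiment $O(1/\zeta)$ times distinguishes the two cases with one-sided error. $\square$
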